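# ON BAYES RISK AS A FUNCTION OF SAMPLE SIZE WITH FINITE STATE COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) noted that Laippala's rule for the floating optimal sample size can miss the optimum. The cause is that the Bayes risk $r_k$ of $k$ i.i.d. observations need not be convex in $k$. We study which sequences $r_k$ occur with $b$ states and loss in $[0,1]$. First, $r_k-r_l\le 1-b^{-(l-k)/l}$ for $k<l$, and this bound is asymptotically attained as $b\to\infty$, uniformly in $k$ and $l$. Second, the sum $\Lambda$ of the least nonincreasing majorant of the decrements $r_{k-1}-r_k$ is at most $(1+o(1))\log b$. Conversely, any numbers $1>r_0>\dots>r_m>0$ are the Bayes risks of a problem with $\log b\le(1+o(1))\Lambda/(1-r_0)$, provided that $\Lambda/\log(1/\gamma)\to\infty$, where $\gamma$ is the smallest gap in this chain of inequalities.

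*Key words and phrases:* Bayes risk, optimal sample size, additional observations, deficiency, empirical Bayes.

## 1. Introduction

Our setting is the finite state component of the empirical Bayes problem of Gilliland and Karunamuni (1988); see also Karunamuni (1988). The state $\theta$ lies in a set $\Theta$ of $b$ elements and has prior $G=(g_\theta)$, with entropy $H=-\sum g_\theta\log g_\theta\le\log b$. Given $\theta$, the observations $X_1,X_2,\ldots$ are i.i.d. with density $p_\theta$. We write $X^k=(X_1,\ldots,X_k)$ and denote its density by $p_\theta^{(k)}$. The sample space and action space are arbitrary, and the loss satisfies $0\le L\le1$. Square brackets around a statement denote its indicator, and $C$ denotes an absolute constant that may change from line to line.

Let $r_k=r_k(G)$ be the infimum Bayes risk of rules based on $X^k$, $k\ge0$. Then $\Delta_k=r_{k-1}-r_k\ge0$ is the value of the $k$-th observation. With cost $c$ per observation and truncation at $m$, the fixed sample size envelope is

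$$R_F(G)=\min\{R_k(G)\mid k=1,\ldots,m\},\qquad R_k=r_k+ck, \tag{1.1}$$

and $n_G$ denotes the least minimizer. Laippala (1985) chooses the first $k$ with $\Delta_{k+1}\le c$. This is correct if $r_k$ is convex. As he acknowledges, and as Gilliland and Karunamuni emphasize, it is not correct in general. We ask what can be said about the sequence $r=(r_k)$ in place of convexity. The relevant quantity turns out to be

$$\Lambda(r)=\sum_{k\ge1}\Delta_k^*,\qquad \Delta^*_k=\sup_{j\ge k}\Delta_j. \tag{1.2}$$

A finite sequence $r_0,\ldots,r_m$ is extended by $r_k=r_m$ for $k>m$. For convex $r$, $\Lambda(r)$ is the total drop in risk and is at most 1. It is large when valuable observations come late.

Two lines of earlier work bear on the question. Radner and Stiglitz (1984) showed that small amounts of information can have increasing returns, and Moscarini and Smith (2002) found the large sample behavior of $r_k$ in a fixed problem with finitely many states and actions. The second line concerns the deficiency of $k$ observations relative to $l>k$, which bounds $r_k-r_l$ for all priors and losses. Under dimensionality conditions, Le Cam (1974) obtained a bound of order $\sqrt{(l-k)/k}$ and Mammen (1986) one of order $(l-k)/k$; see also Helgeland (1982). Axelrod et al. (2020, 2024) call this the sample amplification problem. They obtain rates for exponential families and for families that can be estimated in $\chi^2$ divergence.

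The order $(l-k)/k$ is therefore known. As far as we are aware, the sharp dependence on $b$ is not, nor is there an earlier description of the sequences that $b$ states can produce. All of our extremal problems are built from one example.

*Example* 1.1 (Elimination). Let $G$ be uniform and $0<\rho<1$. An observation is a random subset of $\Theta$ that contains $\theta$ and contains each other state independently with probability $\rho$. The posterior after $k$ observations is uniform on their intersection (on $\Theta$ if $k=0$). The size of this intersection is

$$Z_k\sim1+\mathrm{Bin}(b-1,\rho^k).$$

Let $\psi:(0,\infty)\to[0,1]$ be nonincreasing, with $x\psi(x)$ nondecreasing. An action is a nonempty subset $a$ of $\Theta$, and $L(\theta,a)=1-\psi(|a|)[\theta\in a]$. The posterior expectation of $1-L$ is at most $\psi(|a|)\min(|a|,Z_k)/Z_k\le\psi(Z_k)$, with equality when $a$ is the intersection. Hence

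$$1-r_k=E\,\psi(Z_k). \tag{1.3}$$

If $\psi(x)=\min(1,M/x)$ and $1\ll M\ll b$, this is close to $\min\{1,M/(b\rho^k)\}$. The value of an observation then grows geometrically until almost no risk remains.

Theorem 2.1 of the next section bounds $r_k-r_l$ and shows that Example 1.1 is asymptotically the worst case for large $b$. Theorem 3.1 constrains all sample sizes at once, by showing that $\Lambda(r)\le H+o(H)$ as $H\to\infty$. Theorem 4.1 is a converse. Together, in the regime of Corollary 4.1, these two theorems determine the logarithm of the least number of states that can produce $r$, to within the factor $1/(1-r_0)$. Section 5 returns to the floating sample size.

## 2. Additional observations

Fix $0\le k<l$ and put $\alpha=(l-k)/l$. Let $q_j(y_j\mid y_1,\ldots,y_{j-1})$, $j=1,\ldots,l$, be conditional probability densities that do not depend on $\theta$, and let $q$ be their product.

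The following *insertion scheme* turns $X_1,\ldots,X_k$ into $Y_1,\ldots,Y_l$. Choose a set $F\subset\{1,\ldots,l\}$ of size $l-k$ uniformly at random. For $j=1,\ldots,l$ in turn, draw $Y_j$ from $q_j(\cdot\mid Y_1,\ldots,Y_{j-1})$ if $j\in F$, and otherwise let $Y_j$ be the next unused real observation.

Hiding synthetic observations at random among real ones is an idea from the literature cited above; see in particular Axelrod et al. (2020, 2024). What matters here is that each synthetic observation is predicted from all earlier outputs, real and synthetic alike.

LEMMA 2.1. *Under $\theta$, the density $f_\theta$ of $(Y_1,\ldots,Y_l)$ satisfies*

$$f_\theta\ge p_\theta^{(l)}\,\big(q/p_\theta^{(l)}\big)^{\alpha}\qquad\text{wherever }p_\theta^{(l)}>0. \tag{2.1}$$

PROOF. The density $f_\theta$ is the arithmetic mean over $F$ of $\prod_{j\in F}q_j\prod_{j\notin F}p_\theta(y_j)$. Each $j$ belongs to a proportion $\alpha$ of the sets $F$, so the right side of (2.1) is the geometric mean of the same numbers. □

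THEOREM 2.1. (i) *For every component with $b$ states and loss in $[0,1]$, every prior, and all $0\le k<l$,*

$$1-r_k\ge b^{-(l-k)/l}(1-r_l). \tag{2.2}$$

*In particular, $r_k-r_l\le1-b^{-(l-k)/l}$.*

(ii) *For all sufficiently large $b$ and all $0\le k<l$, there are such a component and prior with*

$$r_k-r_l\ge\Big(1-C\,\frac{\log\log b}{\log b}\Big)\big(1-b^{-(l-k)/l}\big). \tag{2.3}$$

PROOF. (i) Take $q=b^{-1}\sum_\theta p_\theta^{(l)}$, and let the $q_j$ be its conditional densities, defined arbitrarily after histories of density zero. Since $q\ge p_\theta^{(l)}/b$, Lemma 2.1 gives

$$f_\theta\ge b^{-\alpha}p_\theta^{(l)}\quad\text{for all }\theta. \tag{2.4}$$

A rule for $l$ observations, applied to $Y$, is a randomized rule for $k$ observations. By (2.4), this reduces the expectation of $1-L\ge0$ by at most the factor $b^{-\alpha}$. Randomization does not lower the infimum Bayes risk, so (2.2) follows.

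(ii) Put $\mu=(\log b)^3$, $M=\lfloor\mu-\mu^{2/3}\rfloor$ and $x=\mu/b$. Use Example 1.1 with $\rho=x^{1/l}$ and $\psi(z)=\min(1,M/z)$. Let $B_z\sim\mathrm{Bin}(b,z)$ and $f(z)=E\min(M,B_z)$. The size-biased law of $B_z$ is that of $1+\mathrm{Bin}(b-1,z)$, so (1.3) becomes $1-r_j=f(\rho^j)/(b\rho^j)$.

We have $f'(z)=b\,P\{\mathrm{Bin}(b-1,z)\le M-1\}$. Thus $f$ is concave and $f(x)-xf'(x)=M\,P(B_x>M)$. With $y=\rho^k$, the tangent bound $f(y)\le f(x)+f'(x)(y-x)$ yields

$$r_k-r_l=\frac{f(x)}{bx}-\frac{f(y)}{by}\ge\Big(1-\frac xy\Big)\frac{f(x)-xf'(x)}{bx}=(1-x^\alpha)\frac M\mu P(B_x>M).$$

Here $M/\mu\ge1-2\mu^{-1/3}$, and $P(B_x>M)\ge1-\mu^{-1/3}$ by Chebyshev's inequality. Concavity of $1-e^{-s}$ gives $1-x^\alpha\ge(1-\log\mu/\log b)(1-b^{-\alpha})$. These bounds prove (2.3). □

By (2.4), the law of $Y$ is within $1-b^{-\alpha}$ of that of $X^l$ on every event and for every $\theta$. Together with (2.3), this shows that the largest deficiency in Le Cam's problem, over experiments with $b$ states, is asymptotic to $1-b^{-(l-k)/l}$ as $b\to\infty$, uniformly in $k$ and $l$.

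Lemma 2.1 does not require $\Theta$ to be finite. If $\sup_\theta p_\theta^{(l)}$ is integrable, we may normalize it to obtain $q$, which is the density of Shtarkov (1987). Then (2.2) and (2.4) hold with $\int\sup_\theta p^{(l)}_\theta$ in place of $b$.

The scheme never looks ahead, so it also applies to sequential procedures. Let $R^{[m]}$ be the envelope of all procedures that take between 1 and $m$ observations. Suppose that $k\ge1$, and run on $Y$ a procedure with sample size $N\le l$. Its loss plus the cost of real observations is at most $L+c\min(N,k)\le1+ck$. Therefore (2.4) gives

$$R^{[k]}(G)\le b^{-\alpha}R^{[l]}(G)+(1-b^{-\alpha})(1+ck).$$

## 3. Entropy bound

Theorem 2.1 implies $l\Delta_l\le\log b$ for each $l$. Since $\Lambda(r)\ge l\Delta_l$, the next theorem says that, asymptotically, all sample sizes must share this one allowance.

THEOREM 3.1. *For every finite state component with loss in $[0,1]$ and every prior with entropy $H$,*

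$$\Lambda(r)\le H+C\sqrt{H+1}\,\log(H+2). \tag{3.1}$$

We prepare the proof with two lemmas. Discard states of prior probability zero. Replacing the set of loss vectors by its closure leaves $r$ unchanged, so we may assume that Bayes rules exist. Let $U_k\in[0,1]$ be one minus the loss incurred by a Bayes rule based on $X^k$. Let $\pi_t$ be the posterior given $X^t$, and put

$$I_t=E\log\frac{\pi_t(\theta)}{\pi_{t-1}(\theta)}=I(\theta;X_t\mid X^{t-1}).$$

Then $\sum I_t\le H$. As in Lindley (1956), $I_t$ is nonincreasing, because $I_{t+1}\le I(\theta,X_t;X_{t+1}\mid X^{t-1})=I_t$.

For states $u,v$ and $t\ge1$, define

$$d(u,v)=-\log\int\sqrt{p_up_v},\qquad w_t(u,v)=E\,\pi_t(u)\pi_t(v),\qquad h_t=\sum_{u,v}w_t(u,v)\sqrt{d(u,v)}.$$

Pairs with $d=\infty$ have $w_t=0$ and are omitted from such sums.

LEMMA 3.1. $\displaystyle\sum_{t\ge1}h_t/\sqrt t\le5H$.

PROOF. We first show that

$$\sum_{u,v}w_t(u,v)\,d(u,v)\le I_t. \tag{3.2}$$

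Inequalities of this kind are familiar in the study of posterior convergence (see Zhang (2006)). Draw $\theta'$ from $\pi_t$, independently of $\theta$ given $X^t$, so that $(\theta,\theta')$ has law $w_t$. Let $\bar p=\sum\pi_{t-1}(u)p_u$. Given $X^{t-1}$, the density of $(\theta,\theta',X_t)$ is $\pi_{t-1}(u)\pi_{t-1}(v)p_up_v/\bar p$. Consequently

$$E\,\frac{e^{d(\theta,\theta')}\,\bar p(X_t)}{\sqrt{p_\theta(X_t)p_{\theta'}(X_t)}}\le1 .$$

Jensen's inequality and the symmetry between $\theta$ and $\theta'$ give (3.2).

Now fix a pair with $0<d=d(u,v)<\infty$, and let $W=\sum_{t\ge1}w_t(u,v)$. By Bayes' formula,

$$E\Big\{\sqrt{\pi_{t+n}(u)\pi_{t+n}(v)}\;\Big|\;X^t\Big\}=e^{-nd}\sqrt{\pi_t(u)\pi_t(v)}.$$

Squaring and using Jensen's inequality gives $w_{t+n}\ge e^{-2nd}w_t$. Summing over $n\ge0$ gives $w_t\le(1-e^{-2d})W\le2dW$. Hence

$$\sum_tw_t\sqrt{d/t}\le2dW\sum_{t\le1/d}\sqrt{d/t}+d\sum_{t>1/d}w_t\le5dW.$$

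Sum over pairs and apply (3.2). □

LEMMA 3.2. *Let $0\le k<l\le t$, $n=l-k$ and $A\ge2$. Then*

$$\Delta_l\le(1+e^{-A})I_{k+1}+I_{t+1}+\frac{2A}{n}(r_k-r_{t+n})+\sqrt{8/n}\;h_t. \tag{3.3}$$

PROOF. Call $X_{k+1},\ldots,X_l$ the block, and let $J=\log\{\pi_l(\theta)/\pi_k(\theta)\}$. Then $e^{J}$ is the density of the block under $\theta$ divided by its predictive density given $X^k$. Thus

$$EJ\le nI_{k+1},\qquad E(e^{-J}\mid\theta,X^k)\le1. \tag{3.4}$$

Keep $X^k$, and use the insertion scheme to lengthen $n-1$ further observations to $n$, with $q$ the predictive density of the block. Apply the Bayes rule for $l$ observations to the result. By Lemma 2.1,

$$1-r_{l-1}\ge E\,U_le^{-J/n}\ge 1-r_l-E\,U_lJ/n,$$

that is,

$$n\Delta_l\le E\,U_lJ. \tag{3.5}$$

Let $\kappa(x)=\max\{-A,\min(x,A)\}$. Since $J\le\kappa(J)+(J-A)^+$,

$$E\,U_lJ\le E(J-A)^++E\,U_k\kappa(J)+E(U_l-U_k)\kappa(J). \tag{3.6}$$

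We have $\kappa(x)\ge1-e^{-x}$ for all $x$, so (3.4) implies $E\{\kappa(J)\mid\theta,X^k\}\ge0$. As $U_k\le 1$ is a function of $(\theta,X^k)$, it follows that $E\,U_k\kappa(J)\le E\kappa(J)$. The first two terms on the right of (3.6) therefore total at most $EJ+E(-J-A)^+$.

For $y\ge A\ge2$ we have $y-A\le e^{y-A-1}$ and $e^y-1-y\ge e^y/2$. Hence $(-J-A)^+\le e^{-A}(e^{-J}-1+J)$, and (3.4) gives

$$E(J-A)^++E\,U_k\kappa(J)\le(1+e^{-A})\,nI_{k+1}. \tag{3.7}$$

For the last term of (3.6), we regard the block as the final part of a larger sample. Put $T=t+n$. Let $\pi'$ be the posterior given the $t$ members of $X^T$ outside the block, and let $J'=\log\{\pi_T(\theta)/\pi'(\theta)\}$. Each of $J$ and $J'$ equals $\sum_{j=k+1}^l\log p_\theta(X_j)$ plus a function of the observations. So $J-J'$ is a function of $X^T$ alone. Since $|\kappa(J)-\kappa(J-J')|\le|J'|$,

$$E(U_l-U_k)\kappa(J)\le E|J'|+A\,E\big|E(U_l-U_k\mid X^T)\big|\le E|J'|+2A(r_k-r_T). \tag{3.8}$$

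The second inequality holds because, for $j\le T$, the variable $E(U_T-U_j\mid X^T)$ is nonnegative and has mean $r_j-r_T$.

By exchangeability, $J'$ has the law of $J''=\log\{\pi_{t+n}(\theta)/\pi_t(\theta)\}$, whose mean is at most $nI_{t+1}$. Its negative part satisfies

$$\begin{aligned}E(J'')^-\le E(e^{-J''}-1)^+&\le E\sum_u\pi_t(u)\int\Big(\sum_v\pi_t(v)p_v^{(n)}-p_u^{(n)}\Big)^+\\&\le\sum_{u,v}w_t(u,v)\sqrt{1-e^{-2nd(u,v)}}\le\sqrt{2n}\;h_t.\end{aligned}$$

Here we used convexity and the standard bound $\int(p-p')^+\le\{1-(\int\sqrt{pp'})^2\}^{1/2}$. Thus $E|J'|\le nI_{t+1}+\sqrt{8n}\,h_t$. Combining this with (3.5)–(3.8) proves (3.3). □

PROOF OF THEOREM 3.1. Let $0<\delta\le1/8$ and $A=\log(1/\delta)$, and let $K$ be the power of 2 in $[\delta^{-3},2\delta^{-3})$. For each integer $s\ge0$, let $t_s$ minimize $h_t$ over $K2^{s+1}\le t<K2^{s+2}$. The sum of $h_t/\sqrt t$ over this range is at least $\sqrt{K2^s}\,h_{t_s}$. The ranges are disjoint, so Lemma 3.1 gives

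$$\sum_s2^{s/2}h_{t_s}\le5H/\sqrt K. \tag{3.9}$$

For $2^s\le l<2^{s+1}$, apply Lemma 3.2 with $n=\lceil\delta l\rceil$ and $t=t_s$. We obtain $\Delta_l\le x_l+z_s$, where

$$x_l=(1+\delta)I_{\lfloor(1-\delta)l\rfloor+1}+I_{Kl},\qquad z_s=\frac{2A}{\delta2^s}\big(r_{\lfloor2^{s-1}\rfloor}-r_{K2^{s+3}}\big)+\sqrt{\frac8{\delta2^s}}\;h_{t_s}.$$

Since $x_l$ is nonincreasing, $\Delta_j^*\le x_j+\sum_sz_s[j<2^{s+1}]$. Therefore $\Lambda(r)\le\sum_l x_l+\sum_s2^{s+1}z_s$.

Monotonicity of $I_t$ and comparison with an integral give

$$\sum_lx_l\le\frac{1+\delta}{1-\delta}H+\frac HK\le(1+4\delta)H.$$

Each $\Delta_j$ occurs in at most $\log_2(16K)$ of the differences $r_{\lfloor2^{s-1}\rfloor}-r_{K2^{s+3}}$, and $\sum\Delta_j\le1$. Together with (3.9), this gives

$$\sum_s2^{s+1}z_s\le\frac{4A}\delta\log_2(16K)+29\,\delta H.$$

Thus $\Lambda(r)\le(1+33\delta)H+C\delta^{-1}\log^2(1/\delta)$. The choice $\delta=\min\{1/8,\ \log(H+2)/\sqrt{H+1}\}$ proves (3.1). □

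The coefficient 1 of $H$ in (3.1) cannot be lowered, as (2.3) with $k=l-1$ and large $l$ shows.

Theorem 3.1 does not follow from the inequalities (2.2). Let $m=2^S$ and $r_m=0$, and let $\Delta_k=1/k$ for $k=8,16,\ldots,m$, all other decrements being zero. Then $r_0\le1/4$ and $r_k-r_l\le2(l-k)/l$, so (2.2) holds with $b=15$ for every $m$. But $\Lambda(r)=(S-1)/2$, so any component with these risks needs a number of states that grows at least as a power of $m$.

## 4. Prescribed risks

THEOREM 4.1. *Let $0<\delta\le1/2$.*

(i) *Suppose that $1>r_0\ge r_1\ge\cdots\ge0$, $\Lambda(r)<\infty$ and $0<\varepsilon\le1/2$. There is a component with $b$ states, finite sample and action spaces and loss in $[0,1]$, and there is a prior $G$, such that $\sup_k|r_k(G)-r_k|\le\varepsilon$ and*

$$\log b\le(1+\delta)\frac{\Lambda(r)}{1-r_0}+\frac C{\delta^2}\log\frac1{\delta\varepsilon}. \tag{4.1}$$

(ii) *Suppose that $m\ge1$ and that each term of $1,r_0,\ldots,r_m,0$ exceeds the next by at least $\gamma>0$. Then one can have $r_k(G)=r_k$ exactly for $k=0,\ldots,m$, with $\gamma$ in place of $\varepsilon$ in* (4.1).

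PROOF. Call a sequence $V$ *$b$-attainable* if $V_k=1-r_k(G)$, $k\ge0$, for a component of the kind described with at most $b$ states. Suppose that $V^{(i)}$ is $b_i$-attainable for each $i$ in a finite set. We use two closure properties.

First, $\prod V^{(i)}$ is $\prod b_i$-attainable. Run the problems independently side by side and multiply their values of $1-L$. The posterior is a product measure, so the maximal posterior expectation is the product of the separate maxima.

Second, $\sum\beta_iV^{(i)}$ is $\sum b_i$-attainable if $\beta_i\ge0$ and $0<\sum\beta_i\le1$. Take the disjoint union of the state spaces, with prior weights proportional to the $\beta_i$. Let an action specify an action for every problem, of which only the one for the problem containing $\theta$ counts. Finally, multiply $1-L$ by $\sum\beta_i$.

We next treat a basic sequence

$$V_k=\exp\Big(-\sum_{j>k}x_j\Big),\qquad0\le x_j\le\lambda\,[j\le l], \tag{4.2}$$

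where $\lambda>0$ and $l$ is a positive integer. Given $0<\eta\le1$, use Example 1.1 with $\rho=e^{-\lambda}$ and $b=\lceil4e^{\lambda l}/\eta^2\rceil$. Put $\mu_k=b\rho^k$ and define $\psi(\mu_k)=V_k$. Interpolate $\log\psi$ linearly in $\log x$, and keep $\psi$ constant beyond $b$. The slopes lie in $[-1,0]$, so $\psi$ meets the conditions of the example and $|\psi(z)-\psi(\mu)|\le|z-\mu|/\mu$. For $k\le l$,

$$|E\psi(Z_k)-V_k|\le(\sqrt{\mu_k}+1)/\mu_k\le2/\sqrt{\mu_l}\le\eta.$$

For $k>l$ we have $V_k=V_l=1$, and the same bound holds by monotonicity. So (4.2) is uniformly within $\eta$ of a $b$-attainable sequence with

$$\log b\le\lambda l+\log(5/\eta^2). \tag{4.3}$$

(i) Put $V=1-r$ and $\Lambda=\Lambda(r)$. The case $\Lambda=0$ is trivial. Otherwise we shall write $V$ as a mixture of products of basic sequences.

Let $s=\lceil1/\delta\rceil$. Since $\Delta^*$ is nonincreasing, $\sum_{j\ge0}2^j\Delta^*_{2^j}\le2\Lambda$. Some residue class $j_0\in\{0,\ldots,s-1\}$ modulo $s$ contributes at most $2\delta\Lambda$ to this sum. Put $n_0=0$ and $n_i=2^{j_0+(i-1)s}$ for $i\ge1$, and define

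$$\Lambda_i=n_i\Delta^*_{n_i+1}+\sum_{n_i<k\le n_{i+1}}\Delta_k^*,\qquad\Lambda'=\sum_{i\ge0}\Lambda_i\le(1+2\delta)\Lambda.$$

Ignore indices with $\Lambda_i=0$. For the others, let

$$V_k^{(i)}=V_0\Lambda_i/\Lambda'+\sum_{n_i<j\le\min(k,n_{i+1})}\Delta_j.$$

Then $V=\sum_iV^{(i)}$.

Fix $i$. The numbers $x_k=\log(V^{(i)}_k/V^{(i)}_{k-1})$ are bounded by the nonincreasing sequence

$$y_k=[k\le n_{i+1}]\,\Delta^*_{\max(k,n_i+1)}\big/V_0^{(i)}.$$

With $l$ ranging over $n_i<l\le n_{i+1}$, we have

$$y_k=\sum_l(y_l-y_{l+1})[k\le l],\qquad\sum_ll\,(y_l-y_{l+1})=\sum_ky_k=\Lambda'/V_0.$$

Round each such $l$ up to the nearest integer of the form $\lfloor(1+\delta)^j\rfloor$. This multiplies $l$ by at most $1+\delta$. Since $n_{i+1}/(n_i+1)\le2^s$, it leaves $D\le C/\delta^2$ distinct values $l_1,\ldots,l_D$. Hence, for suitable $\lambda_j\ge0$,

$$x_k\le\sum_{j=1}^D\lambda_j[k\le l_j],\qquad\sum_j\lambda_jl_j\le(1+\delta)\Lambda'/V_0.$$

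Split $x_k$ in proportion to the terms of this bound. This exhibits $F_i=V^{(i)}/V^{(i)}_\infty$ as a product of at most $D$ basic sequences. Apply (4.3) to each factor with $\eta=\varepsilon/(2D)$. By the first closure property, $F_i$ is uniformly within $\varepsilon/2$ of a $b_i$-attainable sequence with

$$\log b_i\le(1+\delta)(1+2\delta)\Lambda/V_0+C\delta^{-2}\log\{1/(\delta\varepsilon)\}.$$

It remains to limit the number of indices $i$. Each $F_i$ is a distribution function on the nonnegative integers, and $V/V_\infty$ is their mixture with weights $V_\infty^{(i)}/V_\infty$. Draw $i_1,\ldots,i_n$ independently with these weights, and then draw $\xi_j$ from $F_{i_j}$, independently for each $j$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), the uniform distance between $V/V_\infty$ and the empirical distribution function of the $\xi_j$ exceeds $x$ with probability at most $2e^{-2nx^2}$. Its mean is therefore at most $2/\sqrt n$. Conditioning on the indices and using Jensen's inequality, we find a choice of indices for which $n^{-1}\sum_jF_{i_j}$ is within $2/\sqrt n$ of $V/V_\infty$. Take $n=\lceil16/\varepsilon^2\rceil$ and apply the second closure property with $\beta_j=V_\infty/n$. Replacing $\delta$ by $\delta/4$ gives (4.1).

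(ii) Note that $(m+2)\gamma\le1$ and $\Lambda(r)\ge m\gamma$. Put $\eta=\delta\gamma$, and consider the $2m+2$ sequences obtained by adding $\pm\eta$ to one of $r_0,\ldots,r_m$. Each satisfies the hypothesis of (i). The perturbation multiplies $\Lambda$ by at most $1+\delta$, and it multiplies $1-r_0$ by at least $1-\delta$. Approximate each of these sequences by (i), with $\varepsilon=\eta/(m+1)\ge\delta\gamma^2$.

For any $y\in\mathbb R^{m+1}$ with $\max|y_j|=1$, one of the approximating vectors $r'$ satisfies

$$y\cdot(r'-r)\ge\eta-(m+1)\varepsilon=0.$$

So no hyperplane strictly separates $r$ from these vectors, and $r$ lies in their convex hull. The second closure property now gives $r$ exactly, at the price of a factor $2m+2\le2/\gamma$ in the number of states. Replacing $\delta$ by $\delta/8$ completes the proof. □

COROLLARY 4.1. *For $r$ and $\gamma$ as in Theorem* 4.1(ii)*, let $b(r)$ be the least number of states of a component with loss in $[0,1]$ that has Bayes risks $r_0,\ldots,r_m$ under some prior. Along any family of such sequences with $\Lambda(r)/\log(1/\gamma)\to\infty$,*

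$$(1-o(1))\,\Lambda(r)\le\log b(r)\le(1+o(1))\,\frac{\Lambda(r)}{1-r_0}.$$

*If also $r_0\to0$, then $\log b(r)\sim\Lambda(r)$.*

PROOF. Since $\gamma\le1/3$, we have $\Lambda(r)\to\infty$. The lower bound follows from (3.1) and $H\le\log b$. The upper bound follows from Theorem 4.1(ii) with $\delta\to0$ sufficiently slowly. □

The factor $1/(1-r_0)$ cannot be dropped. Fix $r_0\in(0,1)$, and let $\Delta_m=m^{-1/2}$ and $\Delta_k=m^{-2}$ for $k<m$. Then $\Lambda(r)=\sqrt m$ and $r_m\to r_0$ as $m\to\infty$. By (2.2),

$$\log b(r)\ge m\Delta_m/(1-r_m)\sim\Lambda(r)/(1-r_0).$$

## 5. Empirical Bayes

Laippala's rule searches upward from $k=1$. The same comparison of $\Delta_k$ with $c$ can be made downward from $k=m$. The two searches give

$$n^-(G)=\min\{1\le k<m\mid\Delta_{k+1}\le c\},\qquad n^+(G)=\max\{1<k\le m\mid\Delta_k>c\},$$

with $n^-=m$ and $n^+=1$ when the respective sets are empty. Clearly $n^-\le n_G\le n^+$. Let $e^\pm(c)=R_{n^\pm}(G)-R_F(G)$.

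These quantities are limiting empirical Bayes regrets. Suppose that $\hat G_n$ is computed from the earlier stages and converges to $G$ a.s. At stage $n$, take $n^\pm(\hat G_n)$ observations and use a terminal rule that is Bayes against $\hat G_n$. The terminal Bayes risk of any rule changes by at most $\|\hat G_n-G\|_1$ when $G$ is replaced by $\hat G_n$. So, unless $c$ is one of $\Delta_2,\ldots,\Delta_m$, the sample size eventually equals $n^\pm(G)$ a.s., and the risk converges to $R_F(G)+e^\pm(c)$. Ties must be excluded here, just as Gilliland and Karunamuni (1988) observed for convergence to $n_G$.

COROLLARY 5.1. *For every finite state component with loss in $[0,1]$, every prior and every $m$,*

$$\int_0^\infty e^+(c)\,\frac{dc}c\le H+C\sqrt{H+1}\,\log(H+2).$$

*The supremum of this integral over components with $b$ states, priors and $m$ is asymptotic to $\log b$ as $b\to\infty$. The corresponding integral of $e^-$ can be infinite with $b=2$ and $m=3$.*

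PROOF. Since $n^+\ge n_G\ge1$, we have $e^+(c)\le c(n^+-1)$. Also $n^+-1\le\sum_{k\ge2}[\Delta_k^*>c]$. So the integral is at most $\Lambda(r)$, and Theorem 3.1 applies.

If $c<\Delta_m$, then $n^+=m$ and $e^+(c)\ge R_m-R_1\ge c(m-1)-1$. So the integral is at least $y-1-\log y$ whenever $y=(m-1)\Delta_m\ge1$. By (2.3) with $k=m-1$ and $l=m$ large, we can have $y\ge(1-o(1))\log b$.

Finally, test $\mathrm{Bernoulli}(1/4)$ against $\mathrm{Bernoulli}(3/4)$ with equal prior probabilities and 0–1 loss. Here $r_1=r_2=1/4$ and $r_3=5/32$. Thus $n^-=1$ for all $c>0$, and $e^-(c)\to3/32$ as $c\to0$. □

Direct minimization of $R_k(\hat G_n)$ has limiting regret zero, by Theorem 2.1 of Gilliland and Karunamuni (1988). Corollary 5.1 measures what is lost by stopping at a local minimum instead.

Our upper bounds on $r_k-r_l$ and $\Lambda(r)$ hold for every $b$, but we have proved their sharpness only as $b\to\infty$. We have not found the exact extremal problems for small $b$, and we do not claim that the second terms of (3.1) and (4.1) are best possible. For a particular family, such as the normal, the possible risk sequences may be much more restricted.
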